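# A Nonlinear Lagrange Algorithm for Convex Stochastic Minimax Problems Whose Sample Size Depends on the Entropy of the Multipliers Instead of the Number of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the maximum of $m$ convex expectations over a compact convex set, using independent samples that each reveal all $m$ integrands. For convex Lipschitz integrands with sub-Gaussian noise, we give a nonlinear Lagrange algorithm whose sample size for accuracy $\varepsilon$ contains the largest entropy of an $\varepsilon$-optimal Lagrange multiplier in place of $\ln m$. The bound holds at every sample size and does not involve the dimension. The key step is to average two independent runs. When the solution and the multiplier are unique, we also determine the exact local asymptotic minimax constant for the optimality gap. It is an optimal transport value between the multiplier and the Gaussian limit of the noise. Gaussian smoothing of the sample objective attains this constant, while sample average approximation can miss it by an arbitrarily large factor.

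## 1. Introduction

The subject of this paper is the stochastic minimax problem

$$v^*=\min_{x\in X}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)], \tag{1}$$

where $I=\{1,\dots,m\}$, the set $X\subset\mathbb R^n$ is compact and convex, and each $g_i$ is convex. The law $P$ of $\omega$ is accessible only through independent samples.

He, Nie, and Wang [1] treat the unconstrained, possibly nonconvex version of (1) with the nonlinear Lagrange function

$$G(x,u,t)=t\ln\sum_{i\in I}u_ie^{g_i(x)/t}. \tag{2}$$

They replace $g$ by the sample average $\hat g_N=N^{-1}\sum_{j\le N}f(\cdot,\omega^j)$, minimize, and update $u$. They prove local convergence with probability one as $N$ and the iteration count grow. Two questions remain: how many samples does a given problem need, and does sample average approximation (SAA) [2] use them well?

Let $D$ be the diameter of $X$, $K$ a Lipschitz constant, and $\sigma$ the noise level. For bounded problems, stochastic mirror descent reaches accuracy $\varepsilon$ with order $(D^2K^2+\ln m)/\varepsilon^2$ samples [3, 4]. This bound charges for every function, including those that are far from active at the solution. Nguyen, Mehta, and Guzmán [5] obtain instance-dependent bounds in a different cost model, where each function is sampled separately. They require a gap between a few leading functions and the rest at every $x$, and their upper bounds retain a factor $\ln m$.

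Asymptotically, SAA is known to be optimal in smooth problems [6], and to be locally minimax for symmetric losses on the solution error [7, 8]. The optimality gap of (1) is neither smooth nor symmetric.

We answer both questions in terms of the Lagrange multipliers.

* **Finite samples.** Suppose the integrands are convex and Lipschitz and their noise is sub-Gaussian. Then
$$O\Big(\frac{D^2K^2+\sigma^2\big(H_\varepsilon+\ln(3/\delta)\big)}{\varepsilon^2}\Big)$$
samples give an $\varepsilon$-optimal point with probability $1-\delta$ (Theorem 10). Here $H_\varepsilon\le\ln m$ is the largest entropy of a multiplier with dual gap at most $\varepsilon$, and the algorithm need not know it. It is bounded by a constant whenever a single solution has boundedly many nearly active functions, in the sense of (7). When the noise is dominated by a known Gaussian vector, Theorem 11 gives a bound that also reflects its correlations.
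* **The exact constant.** Suppose the integrands are Lipschitz, the noise is sub-Gaussian, and the solution $x^*$ and multiplier $u^*$ are unique. Then the local asymptotic minimax value of $\sqrt N\,\mathbb E[F(\hat x)-v^*]$ is $\max\mathbb E[\xi_\iota]$. The maximum is over all couplings of an index $\iota\sim u^*$ with a Gaussian vector $\xi\sim\mathcal N(0,\operatorname{Cov}f(x^*,\omega))$. An explicit estimator attains it (Theorem 15).
* **SAA achieves neither result.** On a test problem of [1], it asymptotically needs about 57 times the optimal number of samples. On another family, minimizing the sample version of (2) with equal weights loses a factor of order $\sqrt{\ln m}/\ln\ln m$, however $t$ is chosen.

The finite-sample results rest on an exchange of errors between two independent runs (Lemma 4), which we have not seen used before. The other ingredients are established tools: online gradient descent [9, 10], the be-the-leader argument in games [11, 12], and smoothing by perturbation [13]. The transport functional is Fernique's [14, 15], and it also appears in discrete choice theory [16].

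The lower bound follows the Hájek–Le Cam method. Earlier work in a related spirit includes additive corrections of plug-in estimators [17] and, for finitely many actions, averaging a maximum over the sampling distribution [18]. Yang and Yuan [19] study local minimax risk and the limits of SAA for linear stochastic optimization.

Section 2 collects the assumptions and lemmas. Section 3 contains the algorithm and its finite-sample analysis. Section 4 determines the exact constant, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Write $M(a)=\max_ia_i$ and $\zeta(x,\omega)=f(x,\omega)-g(x)$, and let $\Gamma$ be the probability simplex in $\mathbb R^m$. The dual gap of $u\in\Gamma$ is

$$\gamma(u)=v^*-\min_{x\in X}\langle u,g(x)\rangle .$$

It is convex, continuous, and nonnegative. Its zero set $U^*$ is the set of Lagrange multipliers, which is nonempty by the minimax theorem. Minimizers are always chosen measurably. Each result below lists which of the following assumptions it uses.

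**(A1)** $X$ is compact and convex with diameter $D>0$. Each $f_i(x,\cdot)$ is integrable, each $f_i(\cdot,\omega)$ is $K$-Lipschitz on $X$ with $K>0$, and each $g_i$ is convex.

**(A2)** For some $\sigma>0$, $\mathbb E e^{\theta\zeta_i(x,\omega)}\le e^{\theta^2\sigma^2/2}$ for all $i\in I$, $x\in X$, and $\theta\in\mathbb R$. The components of $\zeta$ may be arbitrarily dependent.

**(A3)** Each $f_i(\cdot,\omega)$ is convex on $X$ and has a measurable subgradient selection $\nabla f_i(x,\omega)$ of norm at most $K$.

**(A4)** A centered Gaussian vector $\xi$ of known covariance satisfies $\mathbb EM(a\pm\zeta(x,\omega))\le\mathbb EM(a+\xi)$ for all $a\in\mathbb R^m$, $x\in X$, and both signs.

**(A5)** Problem (1) has a unique solution $x^*$, and $U^*=\{u^*\}$.

By Jensen's inequality, (A4) holds if $\zeta(x,\cdot)$ is Gaussian with covariance at most that of $\xi$. By [15, Theorem 1.3], it also holds with $c\xi$ in place of $\xi$, for a universal constant $c$, whenever $P(|\zeta_i-\zeta_j|>r)\le2\exp(-r^2/(2\mathbb E(\xi_i-\xi_j)^2))$ for all $i,j,x$ and $r>0$.

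**Definition 1.** For $b>0$ and a centered Gaussian vector $\xi$, put

$$\Psi_b(a)=b\ln\sum_ie^{a_i/b},\qquad \Lambda_b(a)=\mathbb EM(a+b\xi),\qquad \Psi_0=\Lambda_0=M .$$

For $u\in\Gamma$, put

$$H(u)=-\sum_iu_i\ln u_i,\qquad \mathcal F(u)=\inf_{a\in\mathbb R^m}\{\Lambda_1(a)-\langle u,a\rangle\},$$

and let $H_\varepsilon=\max\{H(u):u\in\Gamma,\ \gamma(u)\le\varepsilon\}$.

By Kantorovich duality, $\mathcal F(u)$ is the maximum of $\mathbb E\xi_\iota$ over couplings of $\xi$ with $\iota\sim u$. The proofs use only the definition above.

**Lemma 2.** *The functions $\Psi_b(a)$ and $\Lambda_b(a)$ are convex and nondecreasing in $a$, and nondecreasing in $b$. Their subgradients in $a$ lie in $\Gamma$. Moreover,*

$$\Psi_{b+b'}(a+a')\le\Psi_b(a)+\Psi_{b'}(a'),\qquad \Lambda_{b+b'}(a+a')\le\Lambda_b(a)+\Lambda_{b'}(a'). \tag{3}$$

*Under (A1),*

$$\rho(t):=\min_{x\in X}\Psi_t(g(x))-v^*=\max_{u\in\Gamma}\{tH(u)-\gamma(u)\}, \tag{4}$$

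$$R(\lambda):=\min_{x\in X}\Lambda_\lambda(g(x))-v^*=\max_{u\in\Gamma}\{\lambda\mathcal F(u)-\gamma(u)\}. \tag{5}$$

*For every $\varepsilon>0$ and every solution $x^*$,*

$$\rho(t)\le tH_\varepsilon\quad\text{whenever } tH_\varepsilon\le\varepsilon, \tag{6}$$

$$H_\varepsilon\le1+\ln\sum_{i\in I}e^{(g_i(x^*)-v^*)/\varepsilon}. \tag{7}$$

*Proof.* The function $-\mathcal F$ is the conjugate of $\Lambda_1$, and this conjugate is infinite off $\Gamma$. Hence $\mathcal F$ is concave and upper semicontinuous, with $0\le\mathcal F\le\mathbb EM(\xi)$ on $\Gamma$. Conjugate duality gives

$$\Psi_b(a)=\max_{u\in\Gamma}\{\langle u,a\rangle+bH(u)\},\qquad \Lambda_b(a)=\max_{u\in\Gamma}\{\langle u,a\rangle+b\mathcal F(u)\}.$$

The stated properties and (3) follow from these formulas. The minimax theorem then gives (4) and (5).

For (6), note that $tH(u)-\gamma(u)\le tH_\varepsilon$ if $\gamma(u)\le\varepsilon$. Otherwise let $\kappa=\varepsilon/\gamma(u)$ and take $u^*\in U^*$. The point $\kappa u+(1-\kappa)u^*$ has dual gap at most $\varepsilon$ and entropy at least $\kappa H(u)$. Thus $tH(u)\le tH_\varepsilon\gamma(u)/\varepsilon\le\gamma(u)$, which proves (6).

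Finally, (4) gives $\varepsilon H_\varepsilon-\varepsilon\le\rho(\varepsilon)\le\Psi_\varepsilon(g(x^*))-v^*$, which is (7). □

**Lemma 3.** *Suppose $\mathbb Ee^{\theta Y_i}\le e^{\theta^2\tau^2/2}$ for all $i$ and all $\theta\ge0$. For fixed $a$ and $b>0$, the variable $\Delta=\Psi_b(a+Y)-\Psi_b(a)$ satisfies*

$$\ln\mathbb Ee^{\theta\Delta}\le\frac{\theta\tau^2}{2b}+\frac{\theta^2\tau^2}2\qquad(\theta\ge0).$$

*In particular, $\mathbb E\Delta\le\tau^2/(2b)$.*

*Proof.* We have $e^{\Delta/b}=\sum_ip_ie^{Y_i/b}$ for a fixed $p\in\Gamma$. If $\theta b\ge1$, convexity gives $e^{\theta\Delta}\le\sum_ip_ie^{\theta Y_i}$. If $\theta b<1$, concavity gives $\mathbb Ee^{\theta\Delta}\le(\mathbb Ee^{\Delta/b})^{\theta b}\le e^{\theta\tau^2/(2b)}$. The last assertion follows from Jensen's inequality as $\theta\downarrow0$. □

Lemma 3 is free of $m$, but it needs $Y$ to be independent of $a$. The error of an optimization method is not independent of the values that the method has optimized. The next lemma restores independence.

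**Lemma 4.** *Assume (A1). Let $(x,S,e)$ and $(x',S',e')$ be independent, identically distributed triples in $X\times\mathbb R^m\times\mathbb R^m$ with $g(x)\le S+e$ componentwise. For every convex nondecreasing $\Phi:\mathbb R^m\to\mathbb R$,*

$$\Phi\Big(g\Big(\frac{x+x'}2\Big)\Big)\le\frac12\Phi(S+e')+\frac12\Phi(S'+e).$$

*The two terms on the right have the same law, and $e'$ is independent of $S$.*

*Proof.* Convexity of $g$ gives

$$g\Big(\frac{x+x'}2\Big)\le\frac12(S+e)+\frac12(S'+e')=\frac12(S+e')+\frac12(S'+e).$$

Apply $\Phi$ to both sides and use its convexity. □

## 3. The Nonlinear Lagrange Algorithm and Its Sample Size

The algorithm takes positive nondecreasing weights $\alpha_k$ and smoothing functions $\Phi_k$ from Definition 1. Put $A_k=\alpha_1+\dots+\alpha_k$ and $A_0=0$.

**Algorithm 5.**

*Step 1.* Fix $x^1\in X$. Set $T^0=0$ and $k=1$.

*Step 2.* Draw a new sample $\omega^k$ and set $T^k=T^{k-1}+\alpha_kf(x^k,\omega^k)$.

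*Step 3.* Take a multiplier $u^k\in\partial\Phi_k(T^k)$.

*Step 4.* With $\eta_k=D/(K\sqrt k)$, let $x^{k+1}$ be the projection onto $X$ of $x^k-\eta_k\sum_iu_i^k\nabla f_i(x^k,\omega^k)$. If $k<N$, increase $k$ by one and return to Step 2.

*Step 5.* Form $\bar x=A_N^{-1}\sum_{k\le N}\alpha_kx^k$. Repeat Steps 1–4 with an independent sample to obtain $\bar x'$ in the same way. Return $\hat x=(\bar x+\bar x')/2$.

The *exponential version* has $\alpha_k=k$ and $\Phi_k=\Psi_{tA_k}$. Step 3 then reads

$$u^k_i\propto(u_i^{k-1})^{(k-1)/(k+1)}\exp\Big(\frac{2f_i(x^k,\omega^k)}{(k+1)t}\Big),$$

which is a damped form of the multiplier update in [1]. The *Gaussian version* has $\alpha_k=1$ and $\Phi_k=\Lambda_{\sqrt k}$.

For both versions, define

$$S=\frac{T^N}{A_N},\qquad e=-\frac1{A_N}\sum_{k\le N}\alpha_k\zeta(x^k,\omega^k). \tag{8}$$

Convexity gives $g(\bar x)\le S+e$, so Lemma 4 applies.

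**Lemma 6.** *Assume (A1) and (A3). For $z\in X$, let $r_k(z)=\alpha_k\langle u^k,f(x^k,\omega^k)-f(z,\omega^k)\rangle$. For every realization of the sample,*

$$\Phi_k(T^k)\le\Phi_k\big(T^{k-1}+\alpha_kf(z,\omega^k)\big)+r_k(z), \tag{9}$$

$$\sum_{k=l}^qr_k(z)\le\tfrac32DK\alpha_q\sqrt q\qquad(1\le l\le q\le N). \tag{10}$$

*Proof.* Inequality (9) is the subgradient inequality at $T^k$. Convexity and nonexpansiveness of the projection give

$$\frac{r_k(z)}{\alpha_k}\le\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}{2\eta_k}+\frac{\eta_kK^2}2 .$$

Since $\alpha_k/\eta_k$ is nondecreasing, the sum in (10) is at most $D^2\alpha_q/(2\eta_q)+\alpha_qDK\sqrt q$, as required. □

**Theorem 7.** *Assume (A1)–(A3), and let $t>0$, $N\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the exponential version of Algorithm 5 satisfies*

$$F(\hat x)\le\Psi_t(g(\hat x))\le\min_{x\in X}\Psi_t(g(x))+\frac{3DK}{\sqrt N}+\frac{3\sigma^2}{tN}+3\sigma\sqrt{\frac{\ln(1/\delta)}N}. \tag{11}$$

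*The same bound holds in expectation without the last term.*

*Proof.* Let $z$ minimize $\Psi_t(g(\cdot))$, and set

$$\Delta_k=\Phi_k\big(T^{k-1}+kg(z)+k\zeta(z,\omega^k)\big)-\Phi_k\big(T^{k-1}+kg(z)\big).$$

By (9) and (3),

$$\Phi_k(T^k)\le\Phi_{k-1}(T^{k-1})+k\Psi_t(g(z))+\Delta_k+r_k(z).$$

Sum over $k$ and divide by $A_N=N(N+1)/2$. Using $\Phi_0(T^0)=0$ and (10), we get

$$\Psi_t(S)\le\Psi_t(g(z))+\frac{3DK}{\sqrt N}+\frac1{A_N}\sum_{k\le N}\Delta_k. \tag{12}$$

Let $\tau^2=4\sigma^2/(3N)$, which is at least $\sigma^2\sum_{k\le N}k^2/A_N^2$. Also

$$\frac1{A_N}\sum_{k\le N}\frac{k^2\sigma^2}{2tA_k}\le\frac{2\sigma^2}{tN}.$$

Applying Lemma 3 to each $\Delta_k$, conditionally on the earlier samples, gives

$$\ln\mathbb E\exp\Big(\frac\theta{A_N}\sum_{k\le N}\Delta_k\Big)\le\frac{2\theta\sigma^2}{tN}+\frac{\theta^2\tau^2}2\qquad(\theta\ge0). \tag{13}$$

The point $x^k$ depends only on the earlier samples. Hence (A2) and (8) give $\mathbb Ee^{\theta e_i}\le e^{\theta^2\tau^2/2}$ for every $i$. Conditionally on the whole first run, Lemma 3 therefore applies to $\Psi_t(S+e')-\Psi_t(S)$, where $e'$ is the error of the second run.

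Combine this with (12), (13), and $\tau^2/(2t)\le\sigma^2/(tN)$. The variable

$$Y=\Psi_t(S+e')-\Psi_t(g(z))-\frac{3DK}{\sqrt N}-\frac{3\sigma^2}{tN}$$

then satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2\tau^2}$ for $\theta\ge0$. By Lemma 4 and convexity of the exponential, this remains true with $\Psi_t(g(\hat x))$ in place of $\Psi_t(S+e')$. Chernoff's bound gives (11), because $4\tau^2\le9\sigma^2/N$. Letting $\theta\downarrow0$ gives the bound in expectation. □

Replacing $f_i$ by $f_i+t\ln u_i$ shows that the function (2), for any positive weights $u$, can be minimized to the same accuracy. Neither $m$ nor $n$ enters the error terms.

Lemma 4 applies to SAA subproblems as well.

**Proposition 8.** *Assume (A1) and (A2). Suppose that for some $b\ge0$, all $i$, and all $\theta\ge0$,*

$$\ln\mathbb E\exp\Big(\theta\sup_{x\in X}\big(g_i(x)-\hat g_{N,i}(x)\big)\Big)\le\theta b+\frac{\theta^2\sigma^2}{2N}.$$

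*For $t>0$, let $\hat x$ be the average of the minimizers of $\Psi_t(\hat g_N(\cdot))$ for two independent samples. Then $\mathbb EF(\hat x)-v^*\le\rho(t)+b+\sigma^2/(tN)$.*

*Proof.* For the minimizer $x$, take $S=\hat g_N(x)$ and $e=g(x)-S$. Lemma 4 and Lemma 3, the latter with $Y=e'-b\mathbf 1$, give

$$\mathbb EF(\hat x)\le\mathbb E\Psi_t(S)+b+\frac{\sigma^2}{2tN}.$$

For every fixed $z$, Lemma 3 also gives $\mathbb E\Psi_t(S)\le\mathbb E\Psi_t(\hat g_N(z))\le\Psi_t(g(z))+\sigma^2/(2tN)$. □

The best $t$ depends on the problem. It can be selected from the data at the cost of only a constant factor.

**Algorithm 9.**

*Step 1.* Let $J$ be the least nonnegative integer with $4^J\ge1+\ln m$. Set $t_j=2^{-j}\sigma/\sqrt N$ for $0\le j\le J$.

*Step 2.* Run the exponential version of Algorithm 5 for each $t_j$, using the same $2N$ samples. Call the outputs $\hat x_j$.

*Step 3.* Form $\hat g_N$ from $N$ new samples. Return the $\hat x_j$ that minimizes $V_j=\Psi_{t_j}(\hat g_N(\hat x_j))+\sigma^2/(t_jN)$.

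**Theorem 10.** *Assume (A1)–(A3), and let $\varepsilon>0$ and $\delta\in(0,1)$. If*

$$N\ge\frac{400}{\varepsilon^2}\Big(D^2K^2+\sigma^2\big(H_\varepsilon+\ln(3/\delta)\big)\Big), \tag{14}$$

*then the output $\hat x$ of Algorithm 9 satisfies $F(\hat x)-v^*\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $r=\sigma\sqrt{\ln(3/\delta)/N}$ and condition on the points $\hat x_l$. Let $i$ be an index attaining $F(\hat x_l)$. Since $V_l\ge\hat g_{N,i}(\hat x_l)+2^l\sigma/\sqrt N$, assumption (A2) gives

$$P\big(F(\hat x_l)>V_l+\sqrt2\,r\big)\le(\delta/3)\,e^{-4^l/2}.$$

As $\sum_{l\ge0}e^{-4^l/2}<1$, we have $F(\hat x)\le\min_lV_l+\sqrt2\,r$ with probability at least $1-\delta/3$.

Let $j\le J$ be the least nonnegative integer with $4^j\ge1+H_\varepsilon$. By Lemma 3, with probability at least $1-\delta/3$,

$$V_j\le\Psi_{t_j}(g(\hat x_j))+\frac{3\sigma^2}{2t_jN}+\sqrt2\,r .$$

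Apply Theorem 7 to $\hat x_j$ with $\delta/3$. With probability at least $1-\delta$, all three events occur, and then

$$F(\hat x)-v^*\le\rho(t_j)+\frac{3DK}{\sqrt N}+\frac{9\sigma^2}{2t_jN}+6r .$$

By (14), each of $DK/\sqrt N$, $r$, and $\sigma\sqrt{(1+H_\varepsilon)/N}$ is at most $\varepsilon/20$. Hence $t_jH_\varepsilon\le\varepsilon/20$, and (6) gives $\rho(t_j)\le\varepsilon/20$. Also $\sigma^2/(t_jN)=2^j\sigma/\sqrt N\le\varepsilon/10$. The total is at most $19\varepsilon/20$. □

For instance, suppose that at one solution all but $s$ of the functions lie at least $\varepsilon\ln m$ below $v^*$. Then (7) gives $H_\varepsilon\le1+\ln(s+1)$. No condition on the active functions at other points is needed.

Entropy ignores correlations, so it counts duplicated functions separately. The Gaussian version avoids this.

**Theorem 11.** *Assume (A1), (A3), and (A4). For every $N\ge1$, the Gaussian version of Algorithm 5 satisfies*

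$$\mathbb EF(\hat x)-v^*\le\frac{7DK}{\sqrt N}+\frac1N\sum_{k=1}^NR\Big(\frac2{\sqrt k}\Big). \tag{15}$$

*As $N\to\infty$, the last term equals $(4\max_{u\in U^*}\mathcal F(u)+o(1))/\sqrt N$.*

*If also every $f_i(\cdot,\omega)$ is $\mu$-strongly convex on $X$, and $\eta_k=1/(\mu(k-2^j+1))$ is used for $2^j\le k<2^{j+1}$, then $7DK/\sqrt N$ may be replaced by $K^2(1+\log_2N)^2/(2\mu N)$.*

*Proof.* For $2^j\le k<2^{j+1}$, let $z_j$ minimize $\Lambda_{\sqrt{2/2^j}}(g(\cdot))$. Put $\lambda_k=\sqrt{k+1}-\sqrt{k-1}$, so that

$$\lambda_k\le\sqrt{2/k}\le\sqrt{2/2^j}\le2/\sqrt k .$$

Apply (A4) conditionally on the earlier samples and on the Gaussian vector inside $\Lambda_{\sqrt k}$. The variances of the two independent Gaussian vectors add. Together with (3), this gives

$$\begin{aligned}\mathbb E\Lambda_{\sqrt k}\big(T^{k-1}+f(z_j,\omega^k)\big)&\le\mathbb E\Lambda_{\sqrt{k+1}}\big(T^{k-1}+g(z_j)\big)\\&\le\mathbb E\Lambda_{\sqrt{k-1}}(T^{k-1})+\Lambda_{\lambda_k}(g(z_j)).\end{aligned}$$

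The last term is at most $v^*+R(2/\sqrt k)$.

Now use (9), and apply (10) on each dyadic block with its own point $z_j$. The square roots of the right endpoints of the blocks sum to at most $4.5\sqrt N$. Therefore

$$\mathbb E\Lambda_{\sqrt N}(T^N)\le Nv^*+\sum_{k\le N}R(2/\sqrt k)+7DK\sqrt N .$$

Next replace the summands of $Ne'$ by independent copies of $\xi$, starting with the last one and using (A4) at each step. This gives $\mathbb EM(a+Ne')\le\Lambda_{\sqrt N}(a)$ for every fixed $a$. Lemma 4 now yields $N\,\mathbb EF(\hat x)\le\mathbb E\Lambda_{\sqrt N}(T^N)$, which proves (15).

By (5), compactness, and upper semicontinuity, $R(\lambda)/\lambda\to\max_{U^*}\mathcal F$ as $\lambda\downarrow0$. This gives the asymptotic statement.

In the strongly convex case, put $l=k-2^j+1$. As in [10],

$$r_k(z)\le\frac{\mu(l-1)}2\|x^k-z\|^2-\frac{\mu l}2\|x^{k+1}-z\|^2+\frac{K^2}{2\mu l}.$$

So each of the at most $1+\log_2N$ blocks contributes at most $K^2(1+\ln N)/(2\mu)$. □

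## 4. The Exact Asymptotic Constant

This section assumes (A1), (A2), and (A5). It needs no smoothness, no strict complementarity, and no convexity of the individual integrands.

Let $\Sigma=\operatorname{Cov}f(x^*,\omega)$, and define $\mathcal F$ and $\Lambda_1$ using $\xi\sim\mathcal N(0,\Sigma)$. Write $\Sigma=CC^T$, where $C$ has full column rank $\nu$. Then $\zeta(x^*,\omega)=Cs(\omega)$ almost surely, where $s$ is centered, has identity covariance, and has all exponential moments.

For $h\in\mathbb R^\nu$, define the local alternative $P_{N,h}$ by

$$dP_{N,h}\propto\exp\big(h^Ts/\sqrt N\big)\,dP .$$

Let $g^{N,h}$, $F^{N,h}$, and $v^{N,h}$ be the quantities in (1) under $P_{N,h}$. The scaled risk of a possibly randomized estimator $x_N\in X$ based on $N$ samples is

$$\mathcal R_N(x_N,h)=\sqrt N\,\mathbb E_{N,h}\big[F^{N,h}(x_N)-v^{N,h}\big].$$

**Algorithm 12.**

*Step 1.* Compute an SAA solution $\tilde x_N\in\arg\min_{x\in X}M(\hat g_N(x))$.

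*Step 2.* Let $\hat\Sigma_N$ be the sample covariance of the vectors $f(\tilde x_N,\omega^j)$.

*Step 3.* Return a minimizer $\hat x_N$ over $X$ of $\mathbb E_{\hat\xi}\,M\big(\hat g_N(x)+\hat\xi/\sqrt N\big)$, where $\hat\xi\sim\mathcal N(0,\hat\Sigma_N)$.

Put

$$y_N(x)=\sqrt N\big(g(x)-v^*\mathbf 1\big),\qquad \ell(a)=M(a)-\langle u^*,a\rangle .$$

The function $\ell$ is nonnegative, sublinear, and unchanged by adding multiples of $\mathbf 1$. Furthermore,

$$\langle u^*,y_N(x)\rangle\ge0\quad(x\in X),\qquad \mathcal F(u^*)=\inf_a\mathbb E\ell(a+\xi). \tag{16}$$

The next lemma holds for any covariance matrix $\Sigma$. We also use it with $\Sigma=0$, in which case $\Lambda_1=M$ and $\mathcal F=0$.

**Lemma 13.** *Let $W_N:X\to\mathbb R^m$ be continuous and converge uniformly to $W$, and put $w=W(x^*)$. Let $\Lambda^N$ be the function $\Lambda_1$ for a covariance matrix $\Sigma_N\to\Sigma$. If $x_N$ minimizes $\Lambda^N(y_N+W_N)$ over $X$, then $x_N\to x^*$ and the minimum value tends to $\langle u^*,w\rangle+\mathcal F(u^*)$. Moreover, $a_N=y_N(x_N)+w$ satisfies*

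$$\langle u^*,y_N(x_N)\rangle\to0,\qquad\mathbb E\ell(a_N+\xi)\to\mathcal F(u^*).$$

*Proof.* By the minimax theorem and (A5),

$$\min_{x\in X}\Lambda_1(y_N(x)+w)=\max_{u\in\Gamma}\{\langle u,w\rangle+\mathcal F(u)-\sqrt N\gamma(u)\}\to\langle u^*,w\rangle+\mathcal F(u^*).$$

Compare the minimizers of this problem, and the points $x_N$, with $x^*$. This shows that $M(y_N)=\sqrt N(F-v^*)$ is bounded along both sequences. Both therefore tend to $x^*$, and $W_N\to w$ along both.

The function $\Lambda_1$ is Lipschitz, and $\Lambda^N\to\Lambda_1$ uniformly. Hence the two minimum values differ by $o(1)$, and $\Lambda_1(a_N)\to\langle u^*,w\rangle+\mathcal F(u^*)$. Equivalently,

$$\big[\mathbb E\ell(a_N+\xi)-\mathcal F(u^*)\big]+\langle u^*,y_N(x_N)\rangle\to0 .$$

Both terms are nonnegative by (16), so both tend to zero. □

**Lemma 14.** *There is a function $\ell^*$ on the range $V$ of $\Sigma$, with $\mathbb E\ell^*(\xi)=\mathcal F(u^*)$, that has the following property. Whenever $\mathbb E\ell(a_N+\xi)\to\mathcal F(u^*)$, we have $\ell(a_N+z)\to\ell^*(z)$ for all $z\in V$.*

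*Proof.* Let $B=\operatorname{supp}u^*$ and $\ell_B(a)=\max_{i\in B}a_i-\langle u^*,a\rangle\le\ell(a)$. Sending the coordinates outside $B$ to $-\infty$ shows that

$$\inf_a\mathbb E\ell_B(a+\xi)=\mathcal F(u^*). \tag{17}$$

Normalize so that $M(a_N)=0$. Since $\ell(a_N)\le\mathbb E\ell(a_N+\xi)$ is bounded, the coordinates of $a_N$ in $B$ are bounded. Any subsequence thus has a further subsequence converging to some $a\in[-\infty,0]^m$ that is finite on $B$.

By dominated convergence, $\mathbb E\ell(a+\xi)=\mathcal F(u^*)$. It follows that $a$ attains (17) and that $\ell(a+\xi)=\ell_B(a+\xi)$ almost surely. By continuity, $\ell(a+z)=\ell_B(a+z)$ for all $z\in V$.

It remains to show that any two minimizers $a,a'$ of (17) define the same function on $V$. The objective is constant on the segment $[a,a']$. So the convex function $\theta\mapsto\max_{i\in B}(a+\theta(a'-a)+z)_i$ is affine on $[0,1]$ for almost every $z\in V$, and hence for every $z\in V$.

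Its slope is continuous in $z$ and lies in the finite set $\{a_i'-a_i:i\in B\}$. As $V$ is connected, the slope is constant. Thus $\ell_B(a'+z)-\ell_B(a+z)$ is constant on $V$. Its mean is zero, so it vanishes. □

**Theorem 15.** *Assume (A1), (A2), and (A5).*

(i) *With the infimum taken over all estimators,*
$$\lim_{c\to\infty}\ \liminf_{N\to\infty}\ \inf_{x_N}\ \sup_{\|h\|\le c}\mathcal R_N(x_N,h)\ge\mathcal F(u^*).$$

(ii) *Algorithm 12 satisfies $\mathcal R_N(\hat x_N,h)\to\mathcal F(u^*)$, uniformly for $h$ in bounded sets.*

(iii) *If every index active at $x^*$ belongs to $B=\operatorname{supp}u^*$, then SAA satisfies $\mathcal R_N(\tilde x_N,h)\to\mathbb E\max_{i\in B}\xi_i$, uniformly for $h$ in bounded sets.*

*Proof.* In $L^2(P)$, we have $dP_{N,h}/dP=1+h^Ts/\sqrt N+o(N^{-1/2})$. Hence, uniformly in $x\in X$ and $\|h\|\le c$,

$$\sqrt N\big(g^{N,h}(x)-g(x)\big)\to Q(x)h,\qquad Q(x)=\mathbb E[\zeta(x,\omega)s^T].$$

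Here $Q$ is continuous and $Q(x^*)=C$. Lemma 13 with zero covariance gives $\sqrt N(v^{N,h}-v^*)\to\langle u^*,Ch\rangle$. Consequently,

$$\sqrt N\big(F^{N,h}(x)-v^{N,h}\big)=\ell\big(y_N(x)+Ch\big)+\langle u^*,y_N(x)\rangle+o(1), \tag{18}$$

uniformly for $\|h\|\le c$ and for $x$ in any sequence of sets shrinking to $x^*$.

(i) We may assume $\nu\ge1$, since otherwise $\mathcal F=0$. For large $N$, any $x$ with $F(x)-v^*>N^{-1/4}$ has larger loss than $x^*$ for all $\|h\|\le c$. So we may restrict estimators to $\{F-v^*\le N^{-1/4}\}$, and these sets shrink to $x^*$. By (16) and (18), the scaled loss is then at least $\ell(y_N(x)+Ch)-o(1)$.

Let $\Delta_N=N^{-1/2}\sum_js(\omega^j)$. The likelihood ratio of $P_{N,h}^N$ to $P^N$ is $(1+o(1))\exp(h^T\Delta_N-\|h\|^2/2)$, where the $o(1)$ is deterministic and uniform on $\|h\|\le c$. Average the risk over $h$ uniform on the ball $\mathbb B_c$ of radius $c$. The result is at least $(1-o(1))\mathbb E\beta(\Delta_N)-o(1)$, where

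$$\beta(d)=\inf_{y\in\mathbb R^m}\frac1{\operatorname{vol}\mathbb B_c}\int_{\mathbb B_c}e^{h^Td-\|h\|^2/2}\,\ell(y+Ch)\,dh .$$

The function $\beta$ is nonnegative and finite. It is continuous because $\beta(d')\ge e^{-c\|d-d'\|}\beta(d)$. By the central limit theorem, $\liminf_N\mathbb E\beta(\Delta_N)\ge\int\varphi\beta$, where $\varphi$ is the standard Gaussian density on $\mathbb R^\nu$.

Let $Z\sim\mathcal N(0,I_\nu)$, fix $0<r<c$, and put

$$q_r=\inf_a\mathbb E\big[\ell(a+CZ);\ \|Z\|\le r\big].$$

Note that $\varphi(d)e^{h^Td-\|h\|^2/2}=\varphi(h-d)$. For $\|d\|\le c-r$, restricting the integral to $\|h-d\|\le r$ gives $\varphi(d)\beta(d)\ge q_r/\operatorname{vol}\mathbb B_c$. Thus $\int\varphi\beta\ge(1-r/c)^\nu q_r$, and the limit in (i) is at least $q_r$.

Let $p_r=P(\|Z\|\le r)$. Jensen's inequality gives $p_r\ell(a)\le\mathbb E[\ell(a+CZ);\|Z\|\le r]$. On $\{\|Z\|>r\}$, use $\ell(a+CZ)\le\ell(a)+\ell(CZ)$. With (16), these bounds yield

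$$\mathcal F(u^*)\le q_r/p_r+\mathbb E\big[\ell(CZ);\ \|Z\|>r\big].$$

Letting $r\to\infty$ proves (i).

(ii) It suffices to consider sequences $h_N\to h$. Under $P_{N,h_N}$, put $Z_N=\sqrt N(\hat g_N-g^{N,h_N})$. By Hoeffding's lemma, the increments of each coordinate of $Z_N$ are sub-Gaussian with parameter $K\|x-x'\|$, uniformly in $N$.

Dudley's chaining bound [20, Section 2.2] shows that $Z_N$ is tight in $C(X;\mathbb R^m)$, and that $\sup_x\|Z_N(x)\|_\infty$ is bounded in $L^2$. The Lindeberg–Feller theorem then gives $Z_N\Rightarrow Z$, a continuous Gaussian process with $Z(x^*)\sim\mathcal N(0,\Sigma)$.

We apply Lemma 13 with

$$W_N=Z_N+\sqrt N(g^{N,h_N}-g),\qquad w=Z(x^*)+Ch .$$

Throughout, we pass to subsequences and use Skorokhod's representation to make the convergence almost sure. With zero covariance, the lemma gives $\tilde x_N\to x^*$ in probability. The Lipschitz bound and the weak law of large numbers then give $\hat\Sigma_N\to\Sigma$ in probability.

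Now apply Lemma 13 to $\hat x_N$ with $\Sigma_N=\hat\Sigma_N$. By (18), the scaled loss is

$$\ell\big(a_N-Z(x^*)\big)+o(1). \tag{19}$$

By Lemma 14, this tends to $\ell^*(-Z(x^*))$, whose mean is $\mathcal F(u^*)$.

The scaled loss is at most $2\sup_x\|Z_N(x)\|_\infty+(\operatorname{tr}\hat\Sigma_N)^{1/2}$, which is bounded in $L^2$. Hence the expectations converge as well.

(iii) For $\tilde x_N$, Lemma 13 with zero covariance gives (19), together with $\ell(a_N)\to0$ and $\langle u^*,a_N\rangle\to\langle u^*,w\rangle$. So the coordinates of $a_N$ in $B$ have a common finite limit. The other coordinates tend to $-\infty$, because they are inactive at $x^*$.

The scaled loss therefore tends to $\max_{i\in B}(-Z_i(x^*))+\langle u^*,Z(x^*)\rangle$. Take expectations as in (ii). □

**Remark 16.** Consider the setting of (iii), and suppose that the differences $\xi_i-\xi_j$ for distinct $i,j\in B$ are nondegenerate. By (17), SAA is efficient exactly when $a=0$ is a minimizer. This means that $u_i^*=P(\xi_i=\max_{j\in B}\xi_j)$ for every $i\in B$. The left side is determined by the expected functions and the right side by the noise, so equality is exceptional.

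## 5. Examples

All values below are computed from formulas. No simulations are involved.

**Example 1 (two active functions).** Suppose exactly two functions are active, with multipliers $1-p$ and $p$, where $0<p<1$. Let $s_0$ be the standard deviation of $\xi_1-\xi_2$. Let $\varphi$ be the standard normal density and $z_p$ its $p$-quantile. Minimizing in (17) gives

$$\mathcal F(u^*)=s_0\varphi(z_p),\qquad\mathbb E\max(\xi_1,\xi_2)=s_0\varphi(0).$$

For $s_0>0$, the risk of SAA exceeds the optimum by the factor $e^{z_p^2/2}$, which is unbounded as $p\to0$. Every $p$ occurs: take $X=[-1,1]$, $f_1=-px$, and $f_2=(1-p)x+\omega$ with $\omega$ standard normal.

Now take the Beale problem [1, Example 2], restricted to a compact convex set whose interior contains $x^*=(4/3,7/9,4/9)$. Only $g_1$ and $g_2=g_1+10(x_1+x_2+2x_3-3)$ are active. Since $\nabla g_1(x^*)=-\frac29(1,1,2)$, we get $p=1/45$. With $\omega$ uniform on $[0,1]$,

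$$s_0^2=100\operatorname{Var}(7\omega^2/3-6\omega),\qquad s_0\approx10.73 .$$

The expected optimality gap is asymptotically about $4.28/\sqrt N$ for SAA and $0.57/\sqrt N$ for Algorithm 12. For equal accuracy, SAA needs about $57$ times as many samples.

**Example 2 (the entropy term is needed).** Let $X$ be the unit ball of $\{x\in\mathbb R^s:\sum_ix_i=0\}$, where $s\ge2$. Let $f_i=x_i+\sigma\omega_i$ for $i\le s$, with $\omega$ standard Gaussian, and add any number of functions equal to $-1$.

Then $u^*$ is uniform on the first $s$ indices, and $H_\varepsilon\to\ln s$ as $\varepsilon\to0$. By symmetry and (17), $\mathcal F(u^*)=\sigma\mathbb E\max_{i\le s}\omega_i$, which has order $\sigma\sqrt{\ln s}$. By Theorem 15(i), the order $\sigma\sqrt{H_\varepsilon/N}$ cannot be improved in general.

**Example 3 (one SAA minimizer fails for every $t$).** Let $d$ be large and odd, and put $N=d^5$ and $\beta=d^{-2}/2$. Let $\omega$ be uniform on $\{\pm1\}^d$. The variable is $x=(y,z)$, with $\|y\|_\infty\le d^{-1/2}$ and $|z|\le1$. The functions are

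$$f_+=\frac{\langle y,\omega\rangle}{\sqrt d}+z,\qquad f_-=\frac{\langle y,\omega\rangle}{\sqrt d}-\frac z2,\qquad f_w=\langle w,\omega\rangle+\langle w,y\rangle-1+\beta,$$

where $w$ ranges over $\{\pm d^{-1/2}\}^d$. Thus $m=2^d+2$ and $v^*=0$, and (A1)–(A3) hold with $DK=4$ and $\sigma=1$.

For $t=N^{-1/2}$, evaluating at $x=0$ gives $\rho(t)\le t\ln3$. By Theorem 7, Algorithm 5 has expected gap at most $17/\sqrt N$.

In contrast, we claim the following. With probability tending to one as $d\to\infty$, simultaneously for all $t\ge0$, every minimizer $(\hat y,\hat z)$ of $\Psi_t(\hat g_N)$ has gap at least

$$\frac{t_0}5=\frac{\sqrt d}{300\ln d}\cdot\frac1{\sqrt N},\qquad\text{where }t_0=\frac{d^{-2}}{12\ln N}.$$

*Case $t\ge t_0$.* Minimizing in $z$ gives $\hat z=-\min\{1,\frac23t\ln2\}$. So the gap is at least $-\hat z/2\ge t_0/5$.

*Case $t<t_0$.* Let $\bar\omega$ be the sample mean, and put

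$$q=\|\bar\omega\|_1/d,\qquad \hat w=-\operatorname{sign}(\bar\omega)/\sqrt d,\qquad \Delta(y)=1-\langle\hat w,y\rangle\ge0 .$$

Since $N$ is odd, $|\bar\omega_j|\ge1/N$ for all $j$. Therefore

$$\langle y,\bar\omega\rangle/\sqrt d\ge-q+\Delta(y)/N, \tag{20}$$

with equality at $y=\hat w$.

Khintchine's inequality gives $\sqrt N\,\mathbb E|\bar\omega_j|\in[2^{-1/2},1]$. By Chebyshev's inequality, $0.7\le q\sqrt N\le2$ with probability tending to one. On this event, for large $d$, the sample averages at $y=\hat w$ satisfy

$$\hat g_{N,\hat w}+q\le-d^{-2}/6,\qquad\hat g_{N,w}+q\le-1/d\quad(w\ne\hat w).$$

For $0<t<t_0$, it follows that $\sum_w\exp((\hat g_{N,w}+q)/t)\le2N^{-2}$ at $y=\hat w$.

Compare the objective at $(\hat y,\hat z)$ and at $(\hat w,\hat z)$, using (20) and $e^{\hat z/t}+e^{-\hat z/(2t)}\ge1$. This gives $\Delta(\hat y)/N\le2tN^{-2}$. For $t=0$, comparison with $(\hat w,0)$ gives $\Delta(\hat y)=0$. In both cases the gap is at least

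$$g_{\hat w}(\hat y)=\beta-\Delta(\hat y)\ge\beta/2\ge t_0/5 ,$$

which proves the claim.

Finally, Proposition 8 applies here with $b=N^{-1/2}$, by McDiarmid's inequality for $q$. So at $t=N^{-1/2}$, the average of two independent minimizers has expected gap at most $4/\sqrt N$. Each of the two alone is, with high probability, worse by a factor of order at least $\sqrt{\ln m}/\ln\ln m$.

## 6. Conclusions

For convex Lipschitz stochastic minimax problems with sub-Gaussian noise, the entropy of the nearly optimal multipliers can replace $\ln m$ in the sample size. A damped exponential multiplier method achieves this once two independent runs are averaged. When the solution and the multiplier are unique, the exact local minimax constant is the transport value $\mathcal F(u^*)$. Gaussian smoothing attains it, and SAA in general does not. The exact constant for nonunique solutions or multipliers, and finite-sample analogues for nonconvex problems, remain open.
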